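# No-Arbitrage Restrictions and the Curse of Dimensionality in the Estimation of State-Price Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aït-Sahalia and Lo (1998) estimate the state-price density (SPD) from $n$ option prices at the rate $n^{-(p-2)/(2p+k+2)}$, when the pricing function has $p$ derivatives and depends on strike, maturity and $k$ observed state variables. We improve this rate when prices also satisfy the no-arbitrage pricing equation of an unknown, time-homogeneous, nondegenerate diffusion or finite-intensity jump-diffusion. Let the coefficients of that equation have $\beta-2$ bounded derivatives, where $2\le\beta\le p$. If $k(p-2)<5\beta$ and $k<2p$, a linear estimator attains $n^{-(p-2)/(2p+1)}$, the rate of a regression on the strike alone. This rate is minimax, and the studentized estimator is asymptotically standard normal. With $p=4$ and three state variables, the rate improves from $n^{-2/13}$ to $n^{-2/9}$, and the risk-neutral drift need only be bounded. For $k\ge2$ we also find the minimax exponents for prices, for deltas, and for the SPD beyond the threshold, the last with a known design density if $k\ge2p$.

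---

The second derivative of an option price with respect to its strike is the density of Arrow-Debreu prices (Breeden and Litzenberger (1978)). Aït-Sahalia and Lo (1998), henceforth AL, turn this identity into a nonparametric estimator. They regress option prices on the strike, the maturity and the current state of the market, and differentiate the fit twice. With $d$ regressors and $p$ derivatives, their estimator converges at the rate $n^{-(p-2)/(2p+d)}$. It is asymptotically normal and centered after slight undersmoothing.

This rate is slow. AL take $d=5$ and $p=4$, which gives $n^{-2/13}$. They respond by assuming that some regressors do not matter, or matter only through ratios. Later work has added shape constraints, conditioned on further variables, or restricted the family of densities. To our knowledge, every available rate for a general conditional SPD deteriorates with each conditioning variable.

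The rate of AL cannot be improved for arbitrary smooth functions (Stone (1980)). Pricing functions, however, are not arbitrary. If prices are a fixed function of a Markov state, the absence of arbitrage forces options of all strikes to solve one linear parabolic equation. We show that the existence of this equation improves the rate, although its coefficients are unknown and are never estimated. Throughout, the state is observed, its dynamics are time-homogeneous, and its covariance matrix is nondegenerate and Hölder continuous.

First, the equation converts ordinary smoothness into mixed smoothness. The $p$-th strike derivative of the price can be differentiated again in the state, and arbitrarily often in maturity.

Second, a multilevel kernel estimator exploits this property. Let $k=d-2$ be the number of state variables, and let the coefficients have $\beta-2$ bounded derivatives. If $k(p-2)<5\beta$ and $k<2p$, the SPD is estimated at the one-regressor rate $n^{-(p-2)/(2p+1)}$, with feasible confidence intervals. For $p=4$ this covers up to four state variables with any bounded measurable risk-neutral drift. The resulting rate $n^{-2/9}$ is faster than the rate $n^{-1/5}$ that AL obtain under their strongest dimension reduction.

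Third, these results are sharp. The one-regressor rate cannot be beaten. For $k\ge2$ it cannot be attained when $k(p-2)>5\beta$, and we identify the exponent that replaces it.

Section I sets out the model, constructs the estimator and reviews related work. Section II states the sampling theory, and Section III concludes. Proofs are in the Appendix.

## I. Nonparametric Estimation of SPDs in the Absence of Arbitrage

### A. SPDs and the Pricing Equation

Let $y\in\mathbb R^k$, $k\ge1$, be the state. Its first coordinate is the price of the underlying asset, or its logarithm. The others may be a short rate, a dividend yield or observed volatility factors. Write $z=(y,\tau,x)$, and let $H(z)$ be the price of a European call, or of a put, with maturity $\tau$ and strike $x$. At a fixed point $z_0=(y_0,\tau_0,x_0)$ we estimate

$$\vartheta=\partial_x^m\partial_{y_1}^jH(z_0).$$

The cases $(m,j)=(0,0)$, $(0,1)$ and $(2,0)$ are the price, the delta and the SPD. Dividing the last by an observed bond price normalizes it to a probability density.

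For $1\le s\le2$ put $Q_s=\mathcal Y_s\times[\tau_0-s,\tau_0+s]$. In the *diffusion case*, $\mathcal Y_s=y_0+[-s,s]^k$. In the *jump case*, $\mathcal Y_s=\mathbb R^k$. Put $\mathcal X=[x_0-2,x_0+2]$ and $\mathcal W=z_0+[-1,1]^{k+2}$. The widths of these sets are a choice of units, and we take $\tau_0,x_0>3$.

The norm $\|\cdot\|_{C^\sigma}$ is the usual Hölder norm. For integer $\sigma$ it is the supremum of the derivatives of orders $0,\dots,\sigma$, and $C^0$ denotes the bounded Borel functions. Fix an integer $p\ge3$, a real $\beta\in[2,p]$ and a constant $\Lambda\ge1$.

**Assumption 1 (smoothness).** $H$ is $p$ times continuously differentiable on $Q_2\times\mathcal X$, and $\|H\|_{C^p}\le\Lambda$ there.

**Assumption 2 (no arbitrage).** There are coefficients, depending on $y$ only, such that on $Q_2\times\mathcal X$

$$\partial_\tau H=\mathcal LH+JH,\qquad \mathcal L=\tfrac12\operatorname{tr}(a\nabla_y^2)+\mu\cdot\nabla_y-\bar r. \tag{1}$$

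They satisfy the following conditions on $\mathcal Y_2$.

1. The matrix $a$ is symmetric, $\Lambda^{-1}I\le a\le\Lambda I$, and $|a(y)-a(y')|\le\Lambda|y-y'|^{1/\Lambda}$.
2. The $C^{\beta-2}$ norms of $a$, $\mu$ and $\bar r$ are at most $\Lambda$.
3. In the diffusion case $J=0$. In the jump case $J\varphi(y)=\int\varphi(y')\lambda(y,dy')$ for a finite kernel $\lambda$, and $\|J\varphi\|_{C^\sigma}\le\Lambda\|\varphi\|_{C^\sigma}$ for $0\le\sigma\le\beta-2$.

We write $\mathcal M$ for the class of functions that satisfy Assumptions 1 and 2 in either case.

Assumption 1 is the smoothness condition of AL, with an explicit bound. Equation (1) is the condition, obtained from Itô's formula, for discounted option prices to have zero drift under a martingale measure. Here $\mu$ is the risk-neutral drift, and $\bar r$ is the short rate plus the jump intensity.

When $\beta=2$, the drift and the jump intensity need only be bounded and measurable, so no model of risk premia is required. In the diffusion case, nothing is assumed about the dynamics away from $y_0$. In the jump case the bounds are global, which is natural for puts written as functions of the log price.

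Larger values of $\beta$ can arise automatically. Suppose that $J=0$, that $a,\bar r\in C^{p-2}$, and that the gradients $\nabla_yH$ of some $k$ contracts form a matrix with bounded inverse on $\mathcal Y_2$. Solving (1) for $\mu$ then gives $\mu\in C^{p-2}$, so that $\beta=p$.

**Assumption 3 (data).** We observe $H_i=H(Z_i)+\varepsilon_i$ for $i=1,\dots,n$. The $Z_i$ are identically distributed, with a density $\pi$ satisfying $\Lambda^{-1}\le\pi\le\Lambda$ on $\mathcal W$. They are absolutely regular, with mixing coefficient at lag $i$ at most $\Lambda e^{-i/\Lambda}$. Given $\mathbf Z=(Z_1,\dots,Z_n)$, the errors are independent and centered, with variances at least $\Lambda^{-1}$ and fourth moments at most $\Lambda$.

The design density need not be continuous.

### B. Mixed Smoothness of Option Prices

A portfolio of options with different strikes also solves (1). If its price is small at all nearby states and maturities, its sensitivities to those variables must be equally small.

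**Theorem 1.** *Let $i\ge0$ be an integer and let $\beta'\in(0,\beta)$ be a noninteger. There is a constant $C$ such that, for every $H\in\mathcal M$ and every finite signed measure $\nu$ on $\mathcal X$, the function $u(y,\tau)=\int H(y,\tau,x)\,\nu(dx)$ satisfies*

$$\sup_{|\tau-\tau_0|\le1}\|\partial_\tau^iu(\cdot,\tau)\|_{C^{\beta'}(\mathcal Y_1)}\le C\sup_{Q_2}|u|. \tag{2}$$

Taking $\nu$ to be a difference quotient of order $p$ and passing to the limit shows that $\partial_\tau^i\partial_x^pH$ exists and is bounded in $C^{\beta'}$ as a function of $y$. Fine features of the SPD therefore vary slowly with the state and the maturity, relative to their own size. They can be estimated by pooling options from distant states.

### C. A Multilevel Estimator

The estimator has two stages. The first removes the irregularity of the design, and the second does the smoothing.

Fix an integer $M\ge3p$ and put $b=n^{-1/(k+3/2)}$. Partition $\mathcal W$ into congruent cells $B$, with $\lceil1/b\rceil$ cells along each state axis and the strike axis, and $\lceil b^{-1/3}\rceil$ along the maturity axis. On each cell, fit by least squares a polynomial of degree less than $M$ in each variable. Call the resulting piecewise polynomial $\tilde H$.

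Let $\kappa$ be a smooth even function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,M-1$. Write $\kappa_h=h^{-1}\kappa(\cdot/h)$. With $h_l=2^{-l}$, define

$$\psi_0=\kappa^{(m)},\qquad \psi_l=(\kappa_{h_l}-\kappa_{2h_l})^{(m)}\quad(l\ge1).$$

Each strike level $l=0,\dots,L$ has its own state bandwidth $g_l\le1$ and maturity bandwidth $t_l\le1$. Set

$$K_l(z)=\psi_l(x_0-x)\,\kappa_{t_l}(\tau_0-\tau)\,\kappa_{g_l}^{(j)}(y_{0,1}-y_1)\prod_{i=2}^k\kappa_{g_l}(y_{0,i}-y_i).$$

With $K=\sum_{l=0}^LK_l$, the estimator is

$$\hat\vartheta=\int_{\mathcal W}K\tilde H\,dz=\sum_{i=1}^nw_iH_i. \tag{3}$$

The weights $w_i$ depend only on $\mathbf Z$. We set $\hat\vartheta=0$ outside the event $\mathcal E$, defined in Appendix II, on which all the cell regressions are well conditioned. If $\pi$ is known, the first stage can be omitted by using

$$\check\vartheta=\frac1n\sum_{i=1}^n\frac{K(Z_i)H_i}{\pi(Z_i)}. \tag{4}$$

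Write $h=h_L$. For the SPD with $k(p-2)<5\beta$, we use

$$g_l=(h/h_l)^\rho,\qquad t_l=(h/h_l)^\eta, \tag{5}$$

where

$$\frac{p-2}{\beta}<\rho<\frac5k,\qquad 0<\eta<5-k\rho,\qquad M>\frac{p-2}{\eta}.$$

The finest strike level thus averages over all states and maturities in $\mathcal W$. Coarser levels are more sharply localized in those variables. For $p=4$ and $k=3$, the choice $\rho=4/3$, $\eta=1/2$, $M=12$ works for every $\beta$. Bandwidths for the other cases are given in Appendix II.

### D. Comparisons with Other Approaches

*Static restrictions.* Aït-Sahalia and Duarte (2003), Yatchew and Härdle (2006) and Birke and Pilz (2009) impose monotonicity and convexity in the strike. Such constraints cannot improve the minimax rate. The small bumps used in the lower bound of Stone (1980) preserve the strict inequalities satisfied by a Black-Scholes surface.

*Conditioning and structured densities.* Li and Zhao (2009) and Song and Xiu (2016) condition on further state variables by local polynomial regression, and Dalderop (2020) smooths over calendar time. Each smoothing variable lowers the rate. Yuan (2009) obtains nearly parametric rates for lognormal mixtures, Lu and Qu (2021) use a Hermite sieve, and Belomestny and Reiß (2006) treat exponential Lévy models. These three papers estimate a single distribution, not a function of the state.

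*Markov structure.* The closest statistical result that we know is due to Löffler and Picard (2021). They estimate the transition density of a Markov chain on a torus from one trajectory. When the singular values of the transition operator decay exponentially, they reduce the effective dimension from $2k$ to $k$, up to logarithms. Here the data are prices, the structure is derived from a local equation, and $k$ can disappear from the exponent altogether. Nickl, van de Geer and Wang (2020) and Doumèche (2026) study regression for a single solution of a differential equation. We use the fact that a whole family of functions solves one unknown equation.

*Borrowed tools.* The form of $K$ goes back to Smolyak (1963). Gains from mixed smoothness, when it is assumed, are well known in statistics (Lin (2000), Neumann (2000)). Mixed regularity of parametrized differential equations is used in multilevel numerical analysis, for example by Haji-Ali et al. (2020). The iteration of a Hölder estimate in Appendix I is a standard device (Caffarelli and Cabré (1995, Chapter 5)). What is new is that the pricing equation supplies this structure, together with the resulting rates, threshold and lower bounds.

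## II. Sampling Theory

### A. Rates of Convergence

Put $q=1-\beta/p\in[0,1)$ and

$$\gamma_1=\frac{p-m}{2p+1},\qquad \gamma_2=\frac{p-j-mq}{2p+k+q},\qquad \gamma=\min(\gamma_1,\gamma_2). \tag{6}$$

For prices and deltas, $\gamma=\gamma_2$. For the SPD, clearing denominators shows that $\gamma_1<\gamma_2$ exactly when $k(p-2)<5\beta$. In every case $\gamma$ strictly exceeds the exponent $(p-m-j)/(2p+k+2)$ of AL.

**Theorem 2.** *Suppose that Assumption 3 holds. When $\vartheta$ is the SPD, suppose also that $k<2p$.*

*(a) If $\vartheta$ is the SPD and $k(p-2)<5\beta$, the bandwidths (5) with $h\asymp n^{-1/(2p+1)}$ give*

$$\sup_{H\in\mathcal M}\big[E(\hat\vartheta-\vartheta)^2\big]^{1/2}\le Cn^{-(p-2)/(2p+1)}.$$

*(b) In all other cases, for every $\epsilon>0$ there are tuning parameters for which*

$$\sup_{H\in\mathcal M}\big[E(\hat\vartheta-\vartheta)^2\big]^{1/2}\le C_\epsilon\, n^{-\gamma+\epsilon}.$$

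*If the $Z_i$ are independent and $\pi$ is known, both bounds hold for $\check\vartheta$ without the restriction $k<2p$.*

**Table I: Convergence exponents for $p=4$ and five regressors ($k=3$).** The price and delta entries in the last two rows are attained up to an arbitrarily small loss.

| | Price | Delta | SPD |
|---|---|---|---|
| Aït-Sahalia and Lo (1998) | 4/13 | 3/13 | 2/13 |
| Theorem 2, $\beta=2$ | 8/23 | 6/23 | 2/9 |
| Theorem 2, $\beta=4$ | 4/11 | 3/11 | 2/9 |

### B. Asymptotic Distribution

Define the variance estimator

$$\hat V=\sum_{i:\,Z_i\in\mathcal W}w_i^2\big(H_i-\tilde H(Z_i)\big)^2.$$

**Theorem 3.** *Let $\vartheta$ be the SPD. Suppose that Assumption 3 holds, that $k(p-2)<5\beta$, and that $k<2p$. Use the bandwidths (5), with*

$$h/b\to\infty,\qquad nh^5\to\infty,\qquad nh^{2p+1}=O(1).$$

*Then, for every $H\in\mathcal M$,*

$$\hat V^{-1/2}(\hat\vartheta-\vartheta)\xrightarrow{d}\mathcal N(0,1),$$

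*and $nh^5\hat V$ lies between two positive constants with probability tending to one. If $nh^{2p+1}\to0$, the convergence is uniform over $\mathcal M$.*

The normalization in equation (A7) of AL is $(nh^5)^{1/2}$ times the square roots of $k+1$ further vanishing bandwidths. Those factors are absent here. The choice $h\asymp n^{-1/(2p+1)}$ is admissible, so for each fixed $H$ the limit is centered at exactly the rate of Theorem 2(a).

### C. Lower Bounds

**Theorem 4.** *Let the $Z_i$ be independent, with a known bounded density supported on $\mathcal W$. Let the errors be independent standard normal variables, independent of $\mathbf Z$. Let $y_1$ be the asset price, with $y_{0,1}>3$, and let $\Lambda$ be sufficiently large. Define*

$$\mathcal R_n=\inf_{T}\sup_{H\in\mathcal M}\big[E(T-\vartheta)^2\big]^{1/2},$$

*where the infimum is over all estimators. Then, for some $c>0$:*

*(a) For the SPD and every $k\ge1$, $\mathcal R_n\ge cn^{-(p-2)/(2p+1)}$.*

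*(b) For the price, the delta and the SPD, and every $k\ge2$, $\mathcal R_n\ge cn^{-\gamma_2}$.*

*Both bounds remain true if $\mathcal M$ is restricted to call prices in markets with zero interest rate and a nonnegative martingale asset price.*

The rate in Theorem 2(a) is therefore minimax. For $k\ge2$, the exponent in Theorem 2(b) is also minimax.

## III. Conclusion

Under the pricing equation (1), maturity and a moderate number of state variables can be added to an SPD regression at no cost in the rate of convergence. For the five regressors and four derivatives considered by AL, the minimax rate is $n^{-2/9}$.

The results have limits. The state must be observed and nondegenerate. If a state variable is omitted, the reduced-form regression function need not satisfy (1). Outside Theorem 2(a) we determine only the exponent, and we prove its optimality only for $k\ge2$. The markets used for the lower bounds contain one jump, which occurs away from the sampled states. We therefore make no optimality claim for narrower families such as pure local volatility models. Finally, the theory is asymptotic, and finite-sample performance remains to be studied.

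## Appendix

Constants $C$ and $c$ may depend on $p,k,\beta,\Lambda$ and the tuning constants, but not on $n$ or $H$.

### I. Proof of Theorem 1

We use three classical interior estimates. In each, $D'$ is a cube compactly contained in a cube $D$. The constant depends only on the sizes of the cubes, the distance from $D'$ to $\partial D$, the exponent, and the bounds in Assumption 2.

**(E1)** There is $\alpha\in(0,1)$ such that $C^2$ functions of $(y,\tau)$ satisfy
$$\|v\|_{C^\alpha(D')}\le C\big(\sup_D|v|+\sup_D|\partial_\tau v-\mathcal Lv|\big).$$
See Krylov and Safonov (1981) and Lieberman (1996, Chapter VII).

**(E2)** For $\sigma<2$, $C^2$ functions of $y$ satisfy
$$\|v\|_{C^\sigma(D')}\le C\big(\sup_D|v|+\sup_D|\mathcal Lv|\big).$$
This is Theorem 9.11 of Gilbarg and Trudinger (2001), combined with the Sobolev embedding.

**(E3)** For noninteger $\sigma\in(0,\beta-2]$, $C^{\sigma+2}$ functions of $y$ satisfy
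$$\|v\|_{C^{\sigma+2}(D')}\le C\big(\sup_D|v|+\|\mathcal Lv\|_{C^\sigma(D)}\big).$$
See Gilbarg and Trudinger (2001, Theorem 6.2 and Problem 6.1).

In the jump case we apply these estimates on cubes of fixed size around every $y$, and take the supremum.

Call $v$ a *solution on $Q_s$* if it is a bounded $C^p$ function satisfying (1) there. Write $|v|_s=\sup_{Q_s}|v|$. The function $u$ of the theorem is a solution on $Q_2$. The coefficients do not depend on $\tau$. Hence the convolution in $\tau$ of a solution on $Q_s$ with a smooth kernel supported in $[-t,t]$ is a solution on $Q_{s-t}$.

*Step 1: derivatives in maturity.* Let $T_t$ be convolution in $\tau$ with $t^{-1}\varphi(\cdot/t)$, where $\varphi$ is a smooth probability density on $[-1,1]$. A solution $v$ on $Q_s$ satisfies $|\partial_\tau v-\mathcal Lv|=|Jv|\le\Lambda|v|_s$. By (E1), for $s'<s$ and $t\le(s-s')/2$,

$$|(I-T_t)v|_{s'}\le Ct^\alpha|v|_s,$$

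where $C$ depends on $s-s'$. The function $(I-T_t)v$ is again a solution. Apply the inequality $N$ times, reducing $s$ by $1/(4N)$ each time. With $R_t=I-(I-T_t)^N$, this gives

$$|(I-R_t)u|_{7/4}\le Ct^{N\alpha}|u|_2,\qquad t\le t_0:=1/(8N). \tag{A1}$$

The operator $R_t$ is convolution with $t^{-1}\varphi_N(\cdot/t)$, for a fixed smooth $\varphi_N$ supported in $[-N,N]$. Convolutions commute, so

$$R_t-R_{2t}=R_t(I-R_{2t})-R_{2t}(I-R_t).$$

Let the derivatives fall on the outer kernels and use (A1). For $2t\le t_0$,

$$|\partial_\tau^i(R_t-R_{2t})u|_{3/2}\le Ct^{N\alpha-i}|u|_2 .$$

Choose $N>i/\alpha$ and sum over $t=2^{-l}t_0$, $l\ge1$. We have $R_tu\to u$ uniformly and $|\partial^i_\tau R_{t_0}u|_{3/2}\le C|u|_2$. It follows that $\partial_\tau^iu$ exists, is continuous, and satisfies

$$|\partial_\tau^iu|_{3/2}\le C_i|u|_2\qquad\text{for every }i. \tag{A2}$$

*Step 2: derivatives in the state.* For $t<1/6$ put $v_i=\partial_\tau^iT_tu$. Each $v_i$ is a solution on $Q_{4/3}$, and $|v_i|_{4/3}\le C_i|u|_2$ by (A2). For each fixed $\tau$,

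$$\mathcal Lv_i=v_{i+1}-Jv_i. \tag{A3}$$

Write $\beta'=\sigma+2N'$, with $\sigma\in(0,2)$ and $N'\ge0$ an integer. By (A3) and (E2), every $v_i$ is bounded in $C^\sigma$ by a multiple of $|u|_2$, on a slightly smaller state domain.

Suppose that all the $v_i$ obey such a bound in $C^{\sigma'}$, for a noninteger $\sigma'\le\beta-2$. By Assumption 2, so does the right side of (A3). Then (E3) gives the bound in $C^{\sigma'+2}$ on a smaller domain. After $N'$ steps we obtain (2) for $T_tu$, with a constant independent of $t$. Let $t\to0$ and apply the Arzelà-Ascoli theorem. ∎

### II. Kernel and Bandwidth Selection

Let $P_B$ be the vector of tensor Legendre polynomials of degree less than $M$ in each variable, orthonormal under the uniform distribution on $B$. Its entries are bounded by $C$, and one of them equals one. Put

$$G_B=\frac1{n|B|}\sum_{Z_i\in B}P_B(Z_i)P_B(Z_i)'.$$

Let $\mathcal E$ be the event that all eigenvalues of all the $G_B$ lie in $[1/(2\Lambda),2\Lambda]$. Let $\Pi$ be the orthogonal projection of $L^2(\mathcal W)$ onto the piecewise polynomials. Note that $n|B|\asymp nb^{k+4/3}=n^{1/(6k+9)}$.

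**Lemma 1.** *$P(\mathcal E^c)=O(n^{-2})$. On $\mathcal E$, uniformly in $z\in\mathcal W$,*

$$|E[\tilde H(z)\mid\mathbf Z]-H(z)|\le Cb^p,\qquad \operatorname{Var}(\tilde H(z)\mid\mathbf Z)\le \frac{C}{n|B|}, \tag{A4}$$

$$\frac{c\|\Pi K\|_2^2}{n}\le\sum_iw_i^2\le \frac{C\|\Pi K\|_2^2}{n},\qquad \max_i|w_i|\le \frac{C\|K\|_\infty}{n}. \tag{A5}$$

*Proof.* The eigenvalues of $EG_B$ lie in $[\Lambda^{-1},\Lambda]$. Split the indices into residue classes modulo $N=\lceil\log^2n\rceil$. By the coupling lemma of Berbee (1979), the variables in each class coincide with an independent sequence having the same marginals. The total probability that this fails is at most $n\Lambda e^{-N/\Lambda}$.

For an independent class, Bernstein's inequality bounds the probability of a fixed deviation in one entry of its normalized Gram matrix by $2\exp(-cn|B|/N)$. The matrix $G_B$ is a convex combination of these Gram matrices. A union bound over entries, classes and cells proves the first claim.

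On $\mathcal E$, for $z\in B$,

$$\tilde H(z)=P_B(z)'G_B^{-1}\frac1{n|B|}\sum_{Z_i\in B}P_B(Z_i)H_i.$$

This gives the variance bound. The cell contains at most $2\Lambda n|B|$ points, because this count divided by $n|B|$ is a diagonal entry of $G_B$. Hence the fit is a bounded map in the supremum norm. It also reproduces the fitted polynomials, so its bias is at most $C$ times the best uniform approximation error on $B$.

To bound that error, interpolate $H$ at $M$ equally spaced nodes in one coordinate after another. Each interpolation is bounded in the supremum norm. The state and strike coordinates contribute $O(b^p)$ by Assumption 1. Theorem 1, with $\nu$ a point mass, bounds $\partial_\tau^MH$, so maturity contributes $O(b^{M/3})=O(b^p)$. This proves (A4).

Finally, put $\xi_B=|B|^{-1}\int_BKP_B$. For $Z_i\in B$ we have $w_i=n^{-1}\xi_B'G_B^{-1}P_B(Z_i)$. Therefore

$$\sum_iw_i^2=n^{-1}\sum_B|B|\,\xi_B'G_B^{-1}\xi_B.$$

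Since $\|\Pi K\|_2^2=\sum_B|B||\xi_B|^2$ and $|\xi_B|\le C\|K\|_\infty$, (A5) follows. ∎

**Lemma 2.** *For every noninteger $\beta'\in(1,\beta)$,*

$$\Big|\int KH-\vartheta\Big|\le Ch^{p-m}+\sum_{l=0}^L|e_l|,$$

*where*

$$|e_l|\le C\min\{h_l^{p-m}g_l^{\beta'-j},\;h_l^{-m}g_l^{p-j}\}+Ch_l^{p-m}t_l^M. \tag{A6}$$

*Proof.* Put $u_l(y,\tau)=\int\psi_l(x_0-x)H(y,\tau,x)\,dx$ and $v_l=\partial_{y_1}^ju_l$. The sum of the $\psi_l$ telescopes, so $\vartheta=\sum_{l\ge0}v_l(y_0,\tau_0)$.

For $l\ge1$, the kernel $\kappa_{h_l}-\kappa_{2h_l}$ annihilates polynomials of degree less than $M$. Integration by parts and Taylor's formula give $\sup_{Q_2}|u_l|\le Ch_l^{p-m}$. The same bound is trivial for $l=0$. By Theorem 1, for $|\tau-\tau_0|\le1$,

$$\|v_l(\cdot,\tau)\|_{C^{\beta'-j}(\mathcal Y_1)}+\sup_{Q_1}|\partial_\tau^Mv_l|\le Ch_l^{p-m}. \tag{A7}$$

Assumption 1 also gives $\|v_l(\cdot,\tau)\|_{C^{p-j}}\le\Lambda\|\psi_l\|_1\le Ch_l^{-m}$.

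By (A7), the levels $l>L$ contribute at most $Ch^{p-m}$. For $l\le L$ put $e_l=\int K_lH-v_l(y_0,\tau_0)$. This is the error from smoothing $v_l$ with bandwidth $g_l$ in $y$ and $t_l$ in $\tau$. Split it into the error from smoothing in $y$, averaged over $\tau$, and the error from smoothing in $\tau$ at $y_0$. Taylor's formula, with either of the two bounds on the regularity of $v_l$ in $y$, gives (A6). ∎

**Proof of Theorem 2.** By scaling,

$$\|K_l\|_1\le Ch_l^{-m}g_l^{-j},\qquad \|K_l\|_2^2\le Ch_l^{-2m-1}g_l^{-2j-k}t_l^{-1}. \tag{A8}$$

Lemma 1 and $|\vartheta|\le\Lambda$ give

$$\big[E(\hat\vartheta-\vartheta)^2\big]^{1/2}\le\Big|\int KH-\vartheta\Big|+C\|K\|_1b^p+\frac{C\|K\|_2}{\sqrt n}+\frac Cn. \tag{A9}$$

For independent $Z_i$, the estimator $\check\vartheta$ has mean $\int KH$ and variance at most $C\|K\|_2^2/n$. It therefore obeys (A9) without the term in $b^p$. That term is the only place where we use $k<2p$, which implies $k+3/2<2p+1$ and hence

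$$b\le n^{-1/(2p+1)},\qquad b=o\big(n^{-1/(2p+1)}\big). \tag{A10}$$

*Part (a).* Choose $\beta'$ with $\rho\beta'>p-2$. By (5), (A6) and (A8), for some $c>0$,

$$|e_l|\le Ch^{p-2}(h/h_l)^{c},\qquad \|K_l\|_2\le Ch^{-5/2}(h/h_l)^{(5-k\rho-\eta)/2}. \tag{A11}$$

Both bounds decay geometrically in $L-l$. Thus

$$\Big|\int KH-\vartheta\Big|\le Ch^{p-2},\qquad \|K\|_2\le Ch^{-5/2},\qquad \|K\|_1\le Ch^{-2}. \tag{A12}$$

With $h\asymp n^{-1/(2p+1)}$, (A10) shows that every term in (A9) is $O(h^{p-2})$.

*Part (b).* Here $\gamma=\gamma_2\le\gamma_1$. Put

$$g=n^{-1/(2p+k+q)},\qquad \delta=g^{p-j-mq}=n^{-\gamma}.$$

Let $L$ be the largest integer with $h_L^{p-m}\ge\delta$, so that $L=O(\log n)$ and $h^{p-m}\le C\delta$. Take $M\ge\max(3p,1/\epsilon)$ and $\beta'>\beta-\epsilon/2$, and set

$$t_l=n^{-\epsilon},\qquad g_l=\max\big\{g,\;(\delta h_l^{m-p})^{1/(\beta-j)}\big\}\le1.$$

Since $pq=p-\beta$, the two entries of the maximum agree at $h_l=g^q$.

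If $h_l\ge g^q$, then $g_l=g$. In this range,

$$h_l^{-m}g^{p-j}\le\delta,\qquad n^{-1}h_l^{-2m-1}g^{-2j-k}\le\delta^2,$$

with equality at $h_l=g^q$.

If $\delta^{1/(p-m)}\le h_l<g^q$, then

$$h_l^{p-m}g_l^{\beta'-j}=\delta g_l^{\beta'-\beta}\le\delta n^{\epsilon/2}.$$

On this interval, $n^{-1}h_l^{-2m-1}g_l^{-2j-k}$ is a constant times a power of $h_l$, so it is largest at an endpoint. At the upper endpoint it equals $\delta^2$. At the lower endpoint it equals $n^{-1}\delta^{-(2m+1)/(p-m)}$, which is at most $\delta^2$ because $\gamma\le\gamma_1$.

Also $t_l^M\le1/n\le\delta$. By (A6) and (A8), the first and third terms of (A9) are therefore $O(\delta n^{\epsilon/2}\log n)$.

It remains to bound $\|K\|_1b^p$. If $m=0$, we use $b\le g\le g_l$ to get the bound $C(L+1)g^{p-j}=C(L+1)\delta$. If $m=2$, then $h\ge\delta^{1/(p-2)}\ge n^{-1/(2p+1)}\ge b$ by (A10). This gives the bound $Ch^{p-2}\le C\delta$. ∎

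### III. Asymptotic Distributions

We prove Theorem 3, working conditionally on $\mathbf Z$ and on the event $\mathcal E$. Put $V=\sum_iw_i^2\operatorname{Var}(\varepsilon_i\mid\mathbf Z)$.

*Step 1: the order of the variance.* Let $F(z)=F_0((x-x_0)/h)$, where $F_0$ is smooth, has compact support, and equals $u^2/2$ for $|u|\le1$. Since $F$ depends only on $x$, the sum over levels telescopes:

$$\int KF=\int\kappa_h''(x_0-x)F_0\Big(\frac{x-x_0}h\Big)dx=h^{-2}.$$

The projection $\Pi$ reproduces constants on each cell and is bounded in the supremum norm. Hence $\|F-\Pi F\|_\infty\le Cb/h$. By (A12),

$$\int(\Pi K)F=\int K\,\Pi F\ge h^{-2}(1-Cb/h).$$

Since $\|F\|_2\le Ch^{1/2}$ and $b/h\to0$, we get $\|\Pi K\|_2\ge ch^{-5/2}$ for large $n$. With (A5) and (A12), this gives

$$V\asymp\sum_iw_i^2\asymp(nh^5)^{-1}.$$

*Step 2: normality.* We have

$$\|K_l\|_\infty\le Ch_l^{-3}g_l^{-k}t_l^{-1}\le Ch_l^{-3}(h_l/h)^5=Ch^{-5}h_l^2.$$

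Thus $\|K\|_\infty\le Ch^{-5}$, and (A5) gives $\max_iw_i^2/V\le C/(nh^5)\to0$. By the Berry-Esseen theorem, the conditional distribution function of $V^{-1/2}\sum_iw_i\varepsilon_i$ is within $C(nh^5)^{-1/2}$ of the standard normal one.

*Step 3: studentization.* By Chebyshev's inequality, the bound on fourth moments and Step 2, $V^{-1}\sum_iw_i^2\varepsilon_i^2\to1$ in probability. By (A4),

$$E\Big[V^{-1}\sum_iw_i^2(\tilde H-H)^2(Z_i)\;\Big|\;\mathbf Z\Big]\le C\Big(b^{2p}+\frac1{n|B|}\Big)\to0.$$

The triangle inequality in the weighted $\ell^2$ norm now gives $\hat V/V\to1$ in probability. Steps 1 to 3 are uniform over $\mathcal M$.

*Step 4: bias.* The first stage contributes at most $Ch^{-2}b^p=o(h^{p-2})$. By (A12), the total conditional bias is $O(h^{p-2})$ uniformly over $\mathcal M$. This is $o(V^{1/2})$ if $nh^{2p+1}\to0$, which proves the uniform statement.

Now fix $H$. The derivative $\partial_x^pH$ is uniformly continuous on $\mathcal W$, and $M>p$. Taking one more term in the Taylor expansion of Lemma 2 shows that

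$$\omega_l:=h_l^{2-p}\sup_{(y,\tau)\in(y_0,\tau_0)+[-1,1]^{k+1}}|u_l(y,\tau)|\to0 .$$

The levels $l>L$ therefore contribute $o(h^{p-2})$. Moreover, $|e_l|\le C\omega_lh_l^{p-2}$. Combining this with (A11),

$$h^{2-p}\sum_{l=0}^L|e_l|\le C\sum_{i=0}^L\min\{2^{i(p-2)}\omega_{L-i},\,2^{-ci}\}.$$

The right side tends to zero by dominated convergence. The bias is thus $o(h^{p-2})$, which is $o(V^{1/2})$ when $nh^{2p+1}=O(1)$. Since $P(\mathcal E)\to1$, the theorem follows. ∎

### IV. Lower Bounds

We prove Theorem 4 by the two-point method (Tsybakov (2009, Theorem 2.2)). If two members of $\mathcal M$ differ by a function $D$ with $n\int_{\mathcal W}D^2\le C$, the Kullback-Leibler divergence between the two sample distributions is bounded. Then

$$\mathcal R_n\ge c\,|\partial_x^m\partial_{y_1}^jD(z_0)|. \tag{A13}$$

*A family of markets.* The interest rate is zero. Under the pricing measure, the state $Y$ is a standard Brownian motion until the first time $\zeta$ at which $Y_1=1/2$. At that time the asset is converted into a random cash amount, and its price is constant afterwards. Quotes are sampled before conversion. Given the history up to $\zeta$, the cash amount has density

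$$2e^{-2w}+c_0h^{p-2}\,\Psi''\Big(\frac{w-x_0}h\Big)\chi(Y_\zeta),\qquad w>0. \tag{A14}$$

Here $0<h\le1$ and $|\chi|\le1$. The function $\Psi$ is smooth and supported in $(-1,1)$, with $\Psi(0)\ne0$ and $\Psi''(0)\ne0$. For a small fixed $c_0>0$, (A14) is positive. It has mass one and mean $1/2$. The asset price is therefore a nonnegative martingale, and we price calls by their expected payoffs.

Two integrations by parts give the call price

$$H^\chi(z)=H^0(y_1,\tau,x)+c_0h^p\,\Psi\Big(\frac{x-x_0}h\Big)E_y[\chi(Y_\zeta);\,\zeta\le\tau]. \tag{A15}$$

To describe the terms, let $\phi_\tau$ be the $\mathcal N(0,\tau)$ density, and for $i=0,1$ put

$$A_i(y_1,\tau)=\int_0^\tau e^{-it/2}\,\frac{y_1-1/2}{t}\,\phi_t(y_1-1/2)\,dt .$$

The reflection principle gives

$$H^0=\int_x^\infty(w-x)\big[\phi_\tau(w-y_1)-\phi_\tau(w+y_1-1)\big]dw+\tfrac12e^{-2x}A_0 .$$

The expectation in (A15) equals $A_0$ when $\chi=1$. It equals $A_1\sin(y_2-y_{0,2})$ when $\chi(y)=\sin(y_2-y_{0,2})$.

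Take $Q_2$ as in the diffusion case. On $Q_2\times\mathcal X$, the functions $H^0$, $A_0$ and $A_1$ are smooth, and $A_0,A_1>0$. For both choices of $\chi$, and for $\chi=0$, the price $H^\chi$ solves $\partial_\tau H=\frac12\Delta_yH$. Its $C^p$ norm is bounded uniformly in $h\le1$. So these functions belong to $\mathcal M$ when $\Lambda$ is large.

*Part (a).* Compare $\chi=0$ and $\chi=1$, with $h=n^{-1/(2p+1)}$. Their difference satisfies

$$n\int_{\mathcal W}D^2\le Cnh^{2p+1}=C,\qquad |\partial_x^2D(z_0)|\ge ch^{p-2}.$$

Now apply (A13).

*Part (b).* Let $g=n^{-1/(2p+k+q)}$ and $h=g^q$, so that $h\ge g$ and $h^pg^\beta=g^p$. Let $H^A$ be (A15) with $\chi(y)=\sin(y_2-y_{0,2})$.

Choose a smooth function $\varphi$ supported in $(-1,1)^k$. If $j=0$, require $\varphi(0)=1$. If $j=1$, require $\varphi(0)=0$ and $\partial_1\varphi(0)=1$. With $\mathbf e_2$ the second unit vector, put

$$\Phi(y)=y+c_0g^\beta\varphi\Big(\frac{y-y_0}g\Big)\mathbf e_2 .$$

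For small $c_0$, this is a diffeomorphism of $\mathbb R^k$ that maps $\mathcal Y_2$ onto itself and leaves $y_1$ unchanged. Also, $\Phi-\mathrm{id}$ is bounded in $C^\beta$ uniformly in $n$.

The second market has the same asset, but its observed state is $\Phi^{-1}(Y)$. Its call price is $H^B(y,\tau,x)=H^A(\Phi(y),\tau,x)$. Write $\dot\Phi$ for the Jacobian matrix. By the chain rule, $H^B$ solves (1) with $J=0$, $\bar r=0$ and

$$a=(\dot\Phi'\dot\Phi)^{-1},\qquad \mu=-\tfrac12\operatorname{tr}(a\nabla^2\Phi_2)\,\dot\Phi^{-1}\mathbf e_2 .$$

The matrix $a$ is uniformly elliptic and bounded in $C^{\beta-1}$, and $\mu$ is bounded in $C^{\beta-2}$. So Assumption 2 holds.

The difference between the two prices is

$$D=H^B-H^A=c_0^2\,g^p\,\Psi\Big(\frac{x-x_0}h\Big)A_1(y_1,\tau)\,\Gamma\Big(\frac{y-y_0}g\Big),$$

where

$$\Gamma(u)=\varphi(u)\int_0^1\cos\big(gu_2+tc_0g^\beta\varphi(u)\big)\,dt .$$

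All derivatives of $\Gamma$ are bounded uniformly in $g\le1$. Since $h\ge g$, each differentiation of $D$ costs at most a factor $C/g$. Hence $\|D\|_{C^p}\le C$, and $H^B\in\mathcal M$ when $\Lambda$ is large.

The function $D$ is supported on a set of width $O(h)$ in the strike and $O(g)$ in each state variable. Therefore

$$n\int_{\mathcal W}D^2\le Cng^{2p+k}h=C.$$

If $j=0$, then $\Gamma(0)\ge1/2$. If $j=1$, then $\Gamma(0)=0$ and $\partial_1\Gamma(0)=1$. In both cases,

$$|\partial_x^m\partial_{y_1}^jD(z_0)|\ge cg^{p-j}h^{-m}=cn^{-\gamma_2}.$$

Inequality (A13) completes the proof. ∎

## References

Aït-Sahalia, Y., and J. Duarte, 2003, Nonparametric option pricing under shape restrictions, *Journal of Econometrics* 116, 9–47.

Aït-Sahalia, Y., and A. W. Lo, 1998, Nonparametric estimation of state-price densities implicit in financial asset prices, *Journal of Finance* 53, 499–547.

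Belomestny, D., and M. Reiß, 2006, Spectral calibration of exponential Lévy models, *Finance and Stochastics* 10, 449–474.

Berbee, H. C. P., 1979, *Random Walks with Stationary Increments and Renewal Theory* (Mathematisch Centrum, Amsterdam).

Birke, M., and K. F. Pilz, 2009, Nonparametric option pricing with no-arbitrage constraints, *Journal of Financial Econometrics* 7, 53–76.

Breeden, D., and R. H. Litzenberger, 1978, Prices of state-contingent claims implicit in option prices, *Journal of Business* 51, 621–651.

Caffarelli, L. A., and X. Cabré, 1995, *Fully Nonlinear Elliptic Equations* (American Mathematical Society, Providence, RI).

Dalderop, J., 2020, Nonparametric filtering of conditional state-price densities, *Journal of Econometrics* 214, 295–325.

Doumèche, N., 2026, Minimax rates for imperfect physics-informed regression, arXiv:2610.29532.

Gilbarg, D., and N. S. Trudinger, 2001, *Elliptic Partial Differential Equations of Second Order* (Springer, Berlin).

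Haji-Ali, A.-L., F. Nobile, R. Tempone, and S. Wolfers, 2020, Multilevel weighted least squares polynomial approximation, *ESAIM: Mathematical Modelling and Numerical Analysis* 54, 649–677.

Krylov, N. V., and M. V. Safonov, 1981, A certain property of solutions of parabolic equations with measurable coefficients, *Mathematics of the USSR-Izvestiya* 16, 151–164.

Li, H., and F. Zhao, 2009, Nonparametric estimation of state-price densities implicit in interest rate cap prices, *Review of Financial Studies* 22, 4335–4376.

Lieberman, G. M., 1996, *Second Order Parabolic Differential Equations* (World Scientific, Singapore).

Lin, Y., 2000, Tensor product space ANOVA models, *Annals of Statistics* 28, 734–755.

Löffler, M., and A. Picard, 2021, Spectral thresholding for the estimation of Markov chain transition operators, *Electronic Journal of Statistics* 15, 6281–6310.

Lu, J., and Z. Qu, 2021, Sieve estimation of option-implied state price density, *Journal of Econometrics* 224, 88–112.

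Neumann, M. H., 2000, Multivariate wavelet thresholding in anisotropic function spaces, *Statistica Sinica* 10, 399–431.

Nickl, R., S. van de Geer, and S. Wang, 2020, Convergence rates for penalized least squares estimators in PDE constrained regression problems, *SIAM/ASA Journal on Uncertainty Quantification* 8, 374–413.

Smolyak, S. A., 1963, Quadrature and interpolation formulas for tensor products of certain classes of functions, *Soviet Mathematics Doklady* 4, 240–243.

Song, Z., and D. Xiu, 2016, A tale of two option markets: Pricing kernels and volatility risk, *Journal of Econometrics* 190, 176–196.

Stone, C. J., 1980, Optimal rates of convergence for nonparametric estimators, *Annals of Statistics* 8, 1348–1360.

Tsybakov, A. B., 2009, *Introduction to Nonparametric Estimation* (Springer, New York).

Yatchew, A., and W. Härdle, 2006, Nonparametric state price density estimation using constrained least squares and the bootstrap, *Journal of Econometrics* 133, 579–599.

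Yuan, M., 2009, State price density estimation via nonparametric mixtures, *Annals of Applied Statistics* 3, 963–984.
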